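# Minimax rates, up to logarithms, in the invariance principle for absolutely regular empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\xi_i)$ be a strictly stationary sequence with summable $\beta$-mixing coefficients, and let $\mathcal F$ be a class of functions with a finite bracketing entropy integral for the norm $\|\cdot\|_{2,\beta}$. Doukhan, Massart and Rio (1995) proved that the empirical process can be coupled with its Gaussian limit so that the uniform error tends to zero in probability. Under the same assumptions we give an explicit bound on this error, which tends to zero.

The mixing rate, the tail of the envelope and the bracketing numbers $N(\delta)$ define a critical rate $\delta_n$. If the entropy integral up to $\delta$ is $O(\delta\sqrt{\log N(\delta)})$, the expected error is $O(\delta_n\log^4n)$, and a single Kiefer process approximates the partial sums within $O(\sqrt n\,\delta_n\log^8n)$ almost surely. If $\delta^{d_0}N(\delta)$ is nonincreasing near $0$ for some $d_0>0$, there are a sequence and a class obeying the prescribed bounds for which every coupling has error at least of order $\delta_n$. For mixing rate $n^{-b}$, envelope tail $x^{-r}$ with $b(1-2/r)>1$, and $N(\delta)\asymp\delta^{-d}$, one gets $\delta_n\asymp n^{-\kappa}$ with
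$$\frac1\kappa=d+\frac{2(b+1)}{b(1-2/r)-1}.$$

*Key words:* absolute regularity, empirical processes, entropy with bracketing, strong approximation, minimax rates.

## 1. INTRODUCTION

Consider a strictly stationary sequence $(\xi_i)_{i\in\mathbb Z}$ with values in a Polish space and marginal law $P$. For $f$ in a class $\mathcal F$, put
$$S_n(f)=\sum_{i=1}^n(f(\xi_i)-Pf),\qquad Z_n=n^{-1/2}S_n .$$
An invariance principle provides versions $Z^{(n)}$ of the Gaussian limit for which $\|Z_n-Z^{(n)}\|_{\mathcal F}=\sup_{f\in\mathcal F}|Z_n(f)-Z^{(n)}(f)|$ tends to zero. We ask how small this error can be made when the only information on $\mathcal F$ is its envelope and its entropy with bracketing.

### Independent observations

Ossiander (1987) proved the uniform central limit theorem under a bracketing condition in $\mathcal L_2(P)$. The sharp rates of Komlós, Major and Tusnády (1975), Massart (1989) and Rio (1994) rely on the geometry of the sample space, as do the lower bounds of Beck (1985).

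Rates for abstract classes go back to Dudley and Philipp (1983). For bounded classes, Berthet and Mason (2006) obtained $n^{-1/(2+5d)}$, up to a logarithm, when the uniform covering numbers are $O(\delta^{-d})$. They obtained $(\log n)^{-(1-\zeta)/(2\zeta)}$ when the entropy with bracketing is $O(\delta^{-2\zeta})$. Refinements of Yurinskii's coupling, another tool for abstract classes, are due to Cattaneo, Masini and Underwood (2022, 2026).

Such results require a Gaussian coupling in high dimension. Euclidean Wasserstein bounds were given by Bonis (2020), Eldan, Mikulincer and Zhai (2020) and Fang and Koike (2023). Ruan (2026) controls all eigen-coordinates with a single coupling.

### Weakly dependent observations

Doukhan, Massart and Rio (1995), cited below as [DMR], extended Ossiander's theorem to sequences with summable $\beta$-mixing coefficients. They measure the brackets in a norm $\|\cdot\|_{2,\beta}$, and their conclusion carries no rate. Rio (1998) treated uniform entropy, and Pouzo (2024) derived strong approximations from maximal inequalities under mixing.

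The closest optimal result that we know is due to Dedecker, Merlevède and Rio (2014). It concerns the distribution function in $\mathbb R^k$, and gives a Kiefer approximation of order $n^{1/s}$, up to logarithms, when $\beta_n=O(n^{1-s})$ and $2<s\le3$.

We treat the general setting of [DMR], with any summable mixing rate and with unbounded classes. Entropy and dependence interact: for power laws their contributions to the inverse exponent add up, so the rate is slower than either would impose alone.

The main difficulty is the dependence at distances larger than a block length $q$. For bounded functions, the usual decoupling of blocks costs $\sqrt n\beta_q$. With $N$ functions, polynomial mixing and the best $q$, this is too large by a factor $\sqrt N$. We instead reveal the observations along a sequence of Cantor-like sets. This gives a martingale with few steps, each close to a sum of independent bounded vectors, and the decoupling errors become centered and independent. No nondegeneracy of the limiting covariance is needed.

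Cantor-like sets were used for Bernstein inequalities by Merlevède, Peligrad and Rio (2009). Our treatment of a single step borrows the Gaussian interpolation and Hermite expansion of Bonis and of Fang and Koike. The use of Kantorovich duality follows Dedecker, Merlevède and Rio. The long constant stretches in our lower bound are inspired by the counterexample of Doukhan, Massart and Rio (1994).

## 2. STATEMENT OF RESULTS

The probability space carries a uniform variable independent of $(\xi_i)$. Nonmeasurable suprema are replaced by measurable majorants.

Let $(\beta_n)_{n\ge0}$ be a nonincreasing sequence with
$$\beta_0=1,\qquad \theta^2=\sum_{n\ge0}\beta_n<\infty .$$
We assume that the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$ is within total variation distance $\beta_n$ of the product of its marginals. Thus $\beta_n$ is the mixing coefficient or an upper bound for it; the results quoted from [DMR] hold in either case. The letter $K$ denotes constants depending only on $\theta$, and $C$ denotes absolute constants.

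Put $\beta^{-1}(u)=\#\{n\ge0:\beta_n>u\}$ and
$$B(t)=\int_0^t\beta^{-1}(u)\,du=\sum_{n\ge 0}\min(\beta_n,t),\qquad B_q=B(\beta_q)=q\beta_q+\sum_{n\ge q}\beta_n .$$
Let $Q_f$ be the inverse of the tail function of $|f(\xi_0)|$. The norm of [DMR] is given by
$$\|f\|_{2,\beta}^2=\int_0^1\beta^{-1}(u)Q_f^2(u)\,du=\sum_{n\ge0}\int_0^{\beta_n}Q_f^2(u)\,du .$$
By Proposition 1 and Lemma 1 of [DMR], it is monotone in $|f|$ and dominates $\|f\|_2$. Moreover $\operatorname{Var}Z_n(f)\le4\|f\|^2_{2,\beta}$, and the covariance of $Z_n$ converges to $\Gamma(f,g)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(\xi_0),g(\xi_k))$.

Let $N:(0,\infty)\to[3,\infty)$ be nonincreasing. We assume throughout that, for every $\delta$, the class $\mathcal F$ is covered by at most $N(\delta)$ brackets $[g,g']$ of functions of finite norm with $\|g'-g\|_{2,\beta}\le\delta$, and that
$$\varphi(\delta)=\int_0^\delta\sqrt{H(u)}\,du<\infty,\qquad\text{where } H=\log N .$$
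These are the hypotheses of Theorem 1 of [DMR]. They provide a measurable envelope $F$ with $\|F\|_{2,\beta}<\infty$. The function
$$h(\delta)=(\varphi(\delta)/\delta)^2$$
is nonincreasing, and $h\ge H\ge1$. A *$\Gamma$-process* is a centered Gaussian process on $\mathcal F$ with covariance $\Gamma$ and uniformly continuous paths.

### The main result

**Theorem 1.** *Let $n\ge2$, $\delta>0$, $M\ge0$, and let $q$ be an integer with $1\le q\le\theta\sqrt n$. Put $\ell=\log(e+n/q^2)$ and*
$$\mathcal E=\|F1_{F>M}\|_{2,\beta}+M\Big(q\sqrt{N(\delta)/n}+\sqrt{B_q}\Big).$$

*(i) There is a $\Gamma$-process $Z^{(n)}$ such that*
$$\mathbb E\|Z_n-Z^{(n)}\|_{\mathcal F}\le K\big(\varphi(\delta)+h(\delta)\,\ell^3\,\mathcal E\big).$$

*(ii) There are independent $\Gamma$-processes $G_1,\dots,G_n$ such that, for all $x>0$,*
$$\mathbb P\Big(\max_{k\le n}\Big\|S_k-\sum_{i\le k}G_i\Big\|_{\mathcal F}>x\sqrt n\Big)\le\frac Kx\Big(\varphi(\delta)+(h(\delta)+\log n)(\log n)^4\,\mathcal E\Big).$$

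Take $q=\lfloor\varepsilon\sqrt n\rfloor$ in (i). Let $n\to\infty$, then $\varepsilon\to0$, then $M\to\infty$, and finally $\delta\to0$. The bound tends to zero, so Theorem 1 contains the invariance principle of [DMR], with convergence in mean.

### The critical rate

Let $Q\ge Q_F$ be a nonincreasing function on $(0,1)$ with $0<\int_0^1\beta^{-1}Q^2<\infty$. We call $(\beta,Q,N)$ a *profile* of the pair formed by the sequence and the class. Define
$$R(t)=\Big(\int_0^{t\wedge 1}\beta^{-1}Q^2\Big)^{1/2},\qquad t(x)=\min\{t>0:x\beta^{-1}(t)\le t\},\qquad\Psi(x)=R(t(x)),$$
and
$$\delta_n=\inf\{\delta>0:\Psi(N(\delta)/n)\le\delta\}.\tag{2.1}$$
The function $\Psi$ is nondecreasing, tends to $0$ at $0$, and equals $R(1)$ on $[1,\infty)$. In particular $\delta_n\to0$. For $\lambda\ge1$ we have $t(\lambda x)\le\lambda t(x)$, and $R^2$ is concave. Hence
$$\Psi(\lambda x)\le\sqrt\lambda\,\Psi(x)\qquad(\lambda\ge1).\tag{2.2}$$

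**Theorem 2.** *Put $h_n=h(\delta_n)+\log n$.*

*(i) For $n\ge2$ there is a $\Gamma$-process $Z^{(n)}$ with $\mathbb E\|Z_n-Z^{(n)}\|_{\mathcal F}\le K\delta_nh_n\log^3n$.*

*(ii) There is one sequence $(G_i)_{i\ge1}$ of independent $\Gamma$-processes such that, almost surely,*
$$\Big\|S_n-\sum_{i\le n}G_i\Big\|_{\mathcal F}=O\big(\sqrt n\,\delta_nh_n\log^7n\big).$$

*If $\varphi(\delta)=O(\delta\sqrt{H(\delta)})$ as $\delta\to0$, then $h_n=O(\log n)$.*

**Theorem 3.** *Let $(\beta,Q,N)$ satisfy the conditions above, and suppose that $\delta^{d_0}N(\delta)$ is nonincreasing near $0$ for some $d_0>0$. There are a strictly stationary sequence and a countable class $\mathcal F$ with this profile such that, for all large $n$ and every $\Gamma$-process $Z$ defined jointly with the sequence,*
$$\mathbb P\big(\|Z_n-Z\|_{\mathcal F}\ge c\,\delta_n\big)\ge1/2 .$$
*The constant $c>0$ depends only on $d_0$.*

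Theorem 3 applies to $Z=n^{-1/2}\sum_{i\le n}G_i$, so it bounds both parts of Theorem 2 from below. Optimality is meant in the minimax sense, and particular classes may admit faster rates. We do not claim that the powers of the logarithm are optimal. When $\delta_n$ is itself logarithmic, Theorem 1 should be used directly, as in applications 2 and 3.

### Applications

**1. Power laws.** Let $\beta_n\asymp n^{-b}$, $Q(u)\asymp u^{-1/r}$ and $N(\delta)\asymp\delta^{-d}$, with $d>0$, $2<r\le\infty$ and $b(1-2/r)>1$. Then $t(x)\asymp x^{b/(b+1)}$, and
$$\Psi(x)\asymp x^\chi,\qquad\chi=\frac{b(1-2/r)-1}{2(b+1)},\qquad\delta_n\asymp n^{-1/(d+1/\chi)} .$$
The minimax rate lies between constant multiples of $\delta_n$ and of $\delta_n\log^4n$. For independent observations the same holds with $\chi=1/2-1/r$, and geometric mixing changes only the logarithms. For bounded classes the exponent is therefore $1/(d+2)$ under geometric mixing, and $1/(d+4)$ when $\beta_n\asymp n^{-3}$.

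**2. The edge of summability.** Let $Q=1$ and $N(\delta)\asymp\delta^{-d}$, with $(\beta_n)$ arbitrary. In Theorem 1(i) take $\delta=2\delta_n$, $M=1$, and let $q$ be the larger of $\beta^{-1}(t(N(\delta)/n))$ and $\lfloor\delta\sqrt{n/N(\delta)}\rfloor$. The computation leading to (4.4) gives $\mathcal E\le3\delta$ for large $n$, while $\ell=O(\log(1/\delta))$. The error is thus
$$O\big(\delta_n\log^4(1/\delta_n)\big).$$
If $\beta_n\asymp n^{-1}(\log n)^{-a}$ with $a>1$, then $\delta_n\asymp(\log n)^{-(a-1)/2}$. This is the minimax rate within a factor $(\log\log n)^4$.

**3. Large classes.** Let $\beta$ and $Q$ be as in application 1, and let $H(\delta)\asymp\delta^{-2\zeta}$ with $0<\zeta<1$. Choose $\delta\asymp(\log n)^{-1/(2\zeta)}$ with $N(\delta)\le\sqrt n$. By (4.4), $\mathcal E$ can be made $O(n^{-\chi/2})$, so Theorem 1(i) gives the error
$$O\big((\log n)^{-(1-\zeta)/(2\zeta)}\big).$$
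Thus the rate of Berthet and Mason persists for mixing sequences and unbounded classes. Section 5 shows that its order cannot be improved.

Section 3 treats finite classes, Section 4 proves Theorems 1 and 2, and Section 5 contains the lower bounds. The upper bounds rest on the following coupling.

Let $\mathbb H$ be a Euclidean space with norm $|\cdot|$, and let $\mathcal U$ be a finite subset of its unit ball. Put
$$\|x\|=\max_{u\in\mathcal U}|\langle u,x\rangle|,\qquad p=2\vee\log(2|\mathcal U|).$$
After projection onto the span of $\mathcal U$, we may assume that $\|\cdot\|$ is a norm. Let $W(Y,Y')$ be the minimum of $\mathbb E\|Y-Y'\|$ over all couplings of the two laws. For a centered vector $Y$, let $\gamma_Y$ be the centered Gaussian law with the same covariance, and put $\Delta(Y)=W(Y,\gamma_Y)$.

**Theorem 4.** *Let $X_i=\Phi_i(\xi_i)$ be centered vectors in $\mathbb H$ with $|X_i|\le\rho$ and $\|X_i\|\le M\le\rho$. For $q$ and $\ell$ as in Theorem 1,*
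$$\Delta(X_1+\dots+X_n)\le Kp\,\ell^3\big(q\rho+M\sqrt{nB_q}\big).$$

## 3. A GAUSSIAN COUPLING FOR $\beta$-MIXING PROCESSES INDEXED BY FINITE CLASSES

We use the transfer lemma (Kallenberg, 2002, Theorem 6.10). It says that any joint law on Polish spaces can be realized from its first coordinate and an independent uniform variable.

For centered vectors $Y,Y'$ on one probability space, take a Gaussian pair with the same joint covariance. The usual bound on Gaussian maxima gives
$$W(\gamma_Y,\gamma_{Y'})\le\sqrt{2p}\,\max_{u\in\mathcal U}\|\langle u,Y-Y'\rangle\|_2,\qquad|\Delta(Y)-\Delta(Y')|\le3\sqrt p\,\big(\mathbb E\|Y-Y'\|^2\big)^{1/2}.\tag{3.1}$$
For independent centered $Y_j$, symmetrization and the subgaussian maximal inequality give
$$\mathbb E\Big\|\sum_jY_j\Big\|^2\le Cp\sum_j\mathbb E\|Y_j\|^2.\tag{3.2}$$
For a finite set $A$ of integers, write $X_A=\sum_{i\in A}X_i$ and $\xi_A=(\xi_i)_{i\in A}$. Since $|\mathbb E\langle X_i,X_j\rangle|\le2\rho^2\beta_{|i-j|}$, and similarly for $\langle u,X_i\rangle$,
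$$\mathbb E|X_A|^2\le4\theta^2\rho^2|A|,\qquad\mathbb E\langle u,X_A\rangle^2\le4\theta^2M^2|A|\quad(u\in\mathcal U).\tag{3.3}$$

Goldstein's maximal coupling (see Rio, 2017, Theorem 5.1) provides a copy of the sequence that is independent of $(\xi_i)_{i\le0}$ and that, for each $l\ge 1$, agrees with $(\xi_i)$ at all times $i\ge l$ with probability at least $1-\beta_l$.

**Lemma 1.** *Given consecutive finite intervals $I_1,I_2,\dots$, there are independent blocks $\xi^*_{I_j}$, distributed as $\xi_{I_j}$, with the following property. If $I_j=(a,a']$, then $\xi^*_{I_j}$ is independent of $(\xi_i)_{i\le a}$, and*
$$\mathbb P(\xi_i\ne\xi_i^*\text{ for some }i\in[a+l,a'])\le\beta_l\qquad(l\ge1).$$

*Proof.* Apply the maximal coupling at time $a$. By transfer, realize $\xi^*_{I_j}$ as a function of $(\xi_i)_{i\le a'}$ and a fresh uniform variable. The earlier starred blocks are functions of $(\xi_i)_{i\le a}$ and the earlier uniform variables, so the new block is independent of them. ∎

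The next two lemmas are proved in the Appendix. We write $\mathbb E_i$ for conditional expectation given $(\xi_j)_{j\le i}$.

**Lemma 2.** *Let $(U_j,V_j)$ be finitely many independent pairs of bounded centered vectors, with $\mathbb E(U_j\mid V_j)=0$ and $|U_j|\le\tau$. Put $v=\sum_j\mathbb E|U_j|^2$. Then*
$$\Delta\Big(\sum_j(V_j+U_j)\Big)\le\Delta\Big(\sum_jV_j\Big)+Cp\,\tau\log^2(e+v/\tau^2).$$

**Lemma 3.** *Let $(X_i)_{i\in\mathbb Z}$ be as in Theorem 4. Define the martingale differences $D_i=\sum_{l=0}^{q-1}(\mathbb E_i-\mathbb E_{i-1})X_{i+l}$, and put $D_J=\sum_{i\in J}D_i$. For every finite interval $J$ and $u\in\mathcal U$,*
$$\|\langle u,X_J-D_J\rangle\|_2\le4\theta M\sqrt q+2M\sqrt{|J|B_q}.$$

### Proof of Theorem 4

Set $X_i=0$ for $i\notin[1,n]$. Let $L_k=2^{k+1}q$, and let $k^*\ge0$ be the least integer for which $n'=qL_{k^*}\ge n$. Then $n'\le2\theta^2n$ and $k^*\le2\ell$. For $k\le k^*$, let $\mathcal J_k$ be the partition of $(0,n']$ into intervals of length $L_k$.

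For such an interval $J$, let $J'$ be $J$ with $q$ points removed at each end, and put
$$A_J=\mathbb E(X_J\mid\xi_{J'})=X_{J'}+\mathbb E(X_{J\setminus J'}\mid\xi_{J'}).\tag{3.4}$$
We choose the last term to be a function of $\xi_{J'}$ whose norm $\|\cdot\|$ is everywhere at most $2qM$. Let $T_k$ be a sum of independent copies of the $A_J$, one for each $J\in\mathcal J_k$. Note that $T_0=0$.

**Step 1: from $S=X_{(0,n']}$ to $T_{k^*}$.** Apply Lemma 1 to the $q$ intervals of $\mathcal J_{k^*}$, and let $S^*$ be the resulting sum. The expected number of modified observations is at most $q\theta^2$. Hence $\mathbb E\|S-S^*\|\le2Mq\theta^2$.

By orthogonality, $D=D_{(0,n']}$ has the same covariance as a sum of independent copies of the $D_J$, $J\in\mathcal J_{k^*}$. Apply Lemma 3 to $(0,n']$ and to each $J$. The first inequality of (3.1) yields
$$W(\gamma_S,\gamma_D)+W(\gamma_D,\gamma_{S^*})\le K\sqrt p\,M\big(q+\sqrt{nB_q}\big).$$
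Next, $X_J-A_J$ is centered, and $\mathbb E|X_J-A_J|^2\le8\theta^2\rho^2q$ by (3.3) and (3.4). We can therefore couple $S^*$ and $T_{k^*}$ with $\mathbb E|S^*-T_{k^*}|^2\le8\theta^2\rho^2q^2$. Using (3.1) again,
$$\Delta(S)\le\Delta(T_{k^*})+K\sqrt p\,\big(q\rho+M\sqrt{nB_q}\big).\tag{3.5}$$

**Step 2: one martingale step.** Let $1\le k\le k^*$, and let $J\in\mathcal J_k$ have halves $J_1,J_2$. Since $J_1'\cup J_2'\subset J'$, the vectors
$$V_J=\mathbb E(X_J\mid\xi_{J_1'},\xi_{J_2'}),\qquad U_J=A_J-V_J$$
satisfy $\mathbb E(U_J\mid V_J)=0$. Only the $4q$ indices of $J\setminus(J_1'\cup J_2')$ contribute to $U_J$. Hence
$$|U_J|\le8q\rho,\qquad\mathbb E|U_J|^2\le16\theta^2\rho^2q .$$
Let $T_k'$ be a sum of independent copies of the $V_J$, $J\in\mathcal J_k$. Lemma 2 applies with $\tau=8q\rho$ and $v/\tau^2\le Kn/q^2$. It gives
$$\Delta(T_k)\le\Delta(T_k')+Kp\,\ell^2q\rho.\tag{3.6}$$

**Step 3: separating the halves.** We have $V_J=A_{J_1}+A_{J_2}+e_1+e_2$, where
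$$e_i=\mathbb E(X_{J_i}-A_{J_i}\mid\xi_{J_1'},\xi_{J_2'}),\qquad\|X_{J_i}-A_{J_i}\|\le4qM .$$
Choose a measurable $u=u(\xi_{J_1'},\xi_{J_2'})$ in $\mathcal U\cup-\mathcal U$ with $\|e_1\|=\langle u,e_1\rangle$. Then
$$\mathbb E\|e_1\|=\mathbb E\langle u,X_{J_1}-A_{J_1}\rangle .$$
The right side would vanish if $\xi_{J_1}$ and $\xi_{J_2'}$ were independent, because $\mathbb E(X_{J_1}-A_{J_1}\mid\xi_{J_1'})=0$. Their joint law is within $\beta_q$ of the product law, so $\mathbb E\|e_1\|\le8qM\beta_q$. Thus $\mathbb E\|e_1\|^2\le32q^2M^2\beta_q$. The same argument applies to $e_2$.

Now take $\xi^*_{J_2}$ independent of $\xi_{J_1}$ as in Lemma 1, and compute $A^*_{J_2}$ from it. The number $\nu$ of disagreements in $J_2'$ satisfies
$$\nu\le L_k,\qquad\mathbb E\nu\le B_q,\qquad\mathbb P(\nu>0)\le\beta_q .$$
By (3.4), $\|A_{J_2}-A^*_{J_2}\|\le2M\nu+4qM1_{\nu>0}$. Since $q^2\beta_q\le L_kB_q$, we obtain
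$$\mathbb E\|V_J-A_{J_1}-A^*_{J_2}\|^2\le CM^2L_kB_q .$$
These differences are centered. Taking independent copies over $J\in\mathcal J_k$ couples $T_k'$ with $T_{k-1}$, and (3.1) and (3.2) give
$$\Delta(T_k')\le\Delta(T_{k-1})+Kp\,M\sqrt{nB_q}.\tag{3.7}$$

Sum (3.6) and (3.7) over the at most $2\ell$ levels, and use (3.5). ∎

### Finite classes

**Proposition 1.** *Let $\mathcal G$ consist of at most $N$ measurable functions bounded by $M$, where $N\ge3$. Let $n,q,\ell$ be as in Theorem 1, and put $\Lambda=M(q\sqrt N+\sqrt{nB_q})$.*

*(i) There is a centered Gaussian vector $G$ with covariance $\Gamma$ such that*
$$\mathbb E\|S_n-\sqrt n\,G\|_{\mathcal G}\le K\Lambda\,\ell^3\log N .$$

*(ii) There are independent centered Gaussian vectors $G_i$ with covariance $\Gamma$ such that*
$$\mathbb E\max_{k\le n}\Big\|S_k-\sum_{i\le k}G_i\Big\|_{\mathcal G}\le K\Lambda\log(nN)\log^4n .$$

*Proof.* Let $Y_i=(g(\xi_i)-Pg)_{g\in\mathcal G}$, and let $(e_g)$ be the canonical basis of $\mathbb R^{\mathcal G}$. For (i), apply Theorem 4 with $X_i=Y_i$, $\mathcal U=\{e_g\}$ and $\rho=2M\sqrt N$.

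For (ii), put $\lambda=1+\lfloor\log_2n\rfloor$, and consider vectors indexed by the dyadic intervals contained in $(0,n]$. Let $v_i'$ be the indicator of the intervals containing $i$. Let $v_k$ be the indicator of those in the binary decomposition of $(0,k]$. Then $\langle v_k,v_i'\rangle=1_{i\le k}$ and $|v_k|^2,|v_i'|^2\le\lambda$. Apply Theorem 4 with
$$X_i=\sqrt\lambda\,v_i'\otimes Y_i,\qquad\mathcal U=\{\lambda^{-1/2}v_k\otimes e_g:k\le n,\ g\in\mathcal G\},\qquad\rho=2\lambda M\sqrt N .$$
In both cases $\|X_i\|\le2M$. We obtain the stated bounds, but for Gaussian arrays having the covariance of $(S_n(g))_g$, respectively of $(S_k(g))_{k,g}$.

To correct the covariance, apply Lemma 3 to $(Y_i)$. The $D_i$ are now stationary, with some covariance $\Gamma_q$, and
$$\|S_k(g)-D_{(0,k]}(g)\|_2\le KM\big(\sqrt q+\sqrt{kB_q}\big).\tag{3.8}$$
The Gaussian array with the covariance of $(D_{(0,k]})_k$ is a random walk with step covariance $\Gamma_q$.

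Take a limit point, as $k\to\infty$, of the joint covariances of $k^{-1/2}(S_k,D_{(0,k]})$. It defines a Gaussian pair $(G,G')$ with covariances $\Gamma$ and $\Gamma_q$, and (3.8) gives $\|G(g)-G'(g)\|_2\le KM\sqrt{B_q}$. Independent copies of this pair couple the two Gaussian random walks.

By (3.1), these two changes of covariance together cost at most $K\Lambda\sqrt{\log N}$ in (i), and $K\Lambda\sqrt{\log(nN)}$ in (ii). ∎

## 4. PROOFS OF THEOREMS 1 AND 2

We use Theorem 3 of [DMR] in the following form. Let $\mathcal H$ be a class with envelope $F'$ of finite norm, whose elements have norm $\|\cdot\|_{2,\beta}$ at most $s$. Suppose that its bracketing entropy integral over $(0,s)$ is at most $s\sqrt\lambda$, where $\lambda\ge1$. Then
$$\mathbb E\|Z_n\|_{\mathcal H}\le K\sqrt\lambda\,\Big(s+\sup_{t\le\varepsilon\wedge1}Q_{F'}(t)\sqrt{B(t)}\Big),\tag{4.1}$$
where $\varepsilon>0$ solves $\varepsilon^2=\lambda B(\varepsilon)/n$. The supremum is always at most $\|F'\|_{2,\beta}$.

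Cover $\mathcal F$ by at most $N(\delta)$ brackets of size $\delta$, and select an element of $\mathcal F$ in each. Assign each $f$ to one bracket containing it, and let $\pi f$ be the selected element. Put
$$\bar F=F1_{F>M},\qquad\sigma=\|\bar F\|_{2,\beta},\qquad\bar\pi f=(\pi f)1_{F\le M},$$
$$\mathcal G=\{\bar\pi f:f\in\mathcal F\},\qquad\mathcal H=\{f-\bar\pi f:f\in\mathcal F\}.$$
Write $h=h(\delta)$. Proposition 1 applies to $\mathcal G$, with $\Lambda\le\sqrt n\,\mathcal E$. It remains to control $\mathcal H$, which has envelope $2F$.

### Control of the remainder at time $n$

The functions $f-\pi f$ have norm at most $\delta$. For $u\le\delta$ they are covered by $N(\delta)N(u)\le N(u)^2$ brackets of size $u$. Apply (4.1) with $s=\delta$, $\lambda=2h$ and $F'=2F$. From $B(\varepsilon)\le B_q+q\varepsilon$ and the equation for $\varepsilon$, we get
$$\sqrt{B(\varepsilon)}\le\sqrt{B_q}+q\sqrt{2h/n}.$$
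Since $Q_F\le M+Q_{\bar F}$, the supremum in (4.1) is at most $2\sigma+2M\sqrt{B(\varepsilon)}$.

The functions $\pi f-\bar\pi f$ form a finite class with envelope $\bar F$. For them, (4.1) with $s=\sigma$ and $\lambda=H(\delta)$ gives the bound $K\sigma\sqrt h$. Altogether,
$$\mathbb E\|Z_n\|_{\mathcal H}\le K(\varphi(\delta)+h\,\mathcal E).\tag{4.2}$$

Let $G$ be a Gaussian process on $\mathcal F\cup\mathcal G$ with covariance $\Gamma$. Recall that $\Gamma(f,f)\le4\|f\|_{2,\beta}^2$. By Dudley's (1967) theorem, $G$ can be taken in the separable space of uniformly continuous functions, and
$$\mathbb E\sup_{f\in\mathcal F}|G(f)-G(\bar\pi f)|\le K\big(\varphi(\delta)+\sigma\sqrt h\big).\tag{4.3}$$
By transfer, the Gaussian vector of Proposition 1(i) extends to such a process. Together with (4.2) and (4.3), this proves Theorem 1(i).

### Control of the maximum in time

Let $m=\max(q,\lceil\sqrt{nB_q}\rceil)$, so that $m\le K\sqrt n$. In this paragraph $k$ ranges over the multiples of $m$ in $[0,n]$, of which there are at most $Kn/m$. Let $\mu_{k,i}$ be a regular conditional law of $\xi_i$ given $(\xi_j)_{j\le k}$, and put
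$$\Theta_k=\sum_{k<i\le k+m}(F(\xi_i)+PF).$$
Simultaneously for all $f\in\mathcal H$, we have $S_k(f)=\mathbb E_kS_n(f)-\sum_{k<i\le n}(\mu_{k,i}-P)f$. Hence, for $k\le k'\le n\wedge(k+m)$,
$$\|S_{k'}\|_{\mathcal H}\le\mathbb E_k\|S_n\|_{\mathcal H}+2\Theta_k+2\mathbb E_k\Theta_k+2\sum_{i>k+m}|\mu_{k,i}-P|(F).$$
The first term is a martingale in $k$, and Doob's inequality and (4.2) control its maximum.

For the next two terms, write $\Theta_k\le2m(M+\sigma)+|\bar\Theta_k|$, where $\bar\Theta_k=\sum_{k<i\le k+m}(\bar F(\xi_i)-P\bar F)$. Since $\mathbb E\bar\Theta_k^2\le4m\sigma^2$, bounding a maximum by the root of the sum of squares gives
$$\mathbb E\max_k(\Theta_k+\mathbb E_k\Theta_k)\le K(mM+\sigma\sqrt n)\le K\sqrt n\,\mathcal E .$$

For the last term, the measure $\frac12\mathbb E|\mu_{k,k+l}-P|$ is dominated by $P$ and has mass at most $\beta_l$. Its integral of $F$ is therefore at most $\int_0^{\beta_l}Q_F$. By the Cauchy–Schwarz inequality,
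$$\sum_{l>m}\int_0^{\beta_l}Q_F\le MB_q+\sigma\sqrt{B_q}.$$
Summing over $k$ again gives at most $K\sqrt n\,\mathcal E$. Therefore
$$\mathbb P\Big(\max_{k'\le n}\|S_{k'}\|_{\mathcal H}>x\sqrt n\Big)\le K(\varphi(\delta)+h\,\mathcal E)/x .$$

By transfer, extend the vectors of Proposition 1(ii) to independent copies of $G$. Lévy's inequality and (4.3) bound the maximum in time of the Gaussian remainder. This proves Theorem 1(ii). ∎

### Proof of Theorem 2

For every $\delta$, we can choose $M$ and $q$ so that
$$\mathcal E\le3\Psi(N(\delta)/n).\tag{4.4}$$
Indeed, let $t=t(N(\delta)/n)$. If $t=1$, take $M=0$ and $q=1$. Otherwise take $M=Q(t)$ and $q=\beta^{-1}(t)\ge1$. Then $\beta_q\le t$, so $B_q\le B(t)$. Moreover
$$q^2N(\delta)/n\le qt\le B(t)\le\theta^2,$$
which also shows that $q$ is admissible. Finally $\mathbb P(F(\xi_0)>M)\le t$ and $Q(t)^2B(t)\le R(t)^2$. Each of the three terms of $\mathcal E$ is thus at most $R(t)$, which proves (4.4).

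With $\delta=2\delta_n$ we obtain $\mathcal E\le6\delta_n$ and $\varphi(\delta)\le2\delta_n\sqrt{h(\delta_n)}$. Part (i) follows from Theorem 1(i).

For (ii), note that $\delta_n$ is nonincreasing. By (2.1) and (2.2), $\sqrt n\,\delta_n$ is nondecreasing, and it is at least $\delta_1=R(1)>0$. Apply Lemma 1 to $I_j=(2^j,2^{j+1}]$, $j\ge1$. Then apply Theorem 1(ii) to each starred block, with a fresh uniform variable. This yields independent $\Gamma$-processes $G_i$ for $i\ge3$, to which we add independent $G_1,G_2$.

The maximal error within $I_j$ exceeds $2^{j/2}\delta_{2^j}h_{2^j}j^6$ with probability at most $Kj^{-2}$. By the Borel–Cantelli lemma, the sum of these errors over $2^j\le n$ is $O(\sqrt n\,\delta_nh_n\log^7n)$ almost surely.

The cost of returning from $\xi^*$ to $\xi$ on $I_j$ is at most $\sum_{i\in I_j}(F(\xi_i)+F(\xi_i^*))1_{\xi_i\ne\xi_i^*}$. Its expectation is at most
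$$2\sum_{l\ge1}\int_0^{\beta_l}Q_F\le2\theta\|F\|_{2,\beta}.$$
The series of these costs, weighted by $j^{-2}$, converges almost surely. Their total up to time $n$ is therefore $O(\log^2n)$, and (ii) follows.

Finally, for large $n$ we have $\Psi(N(2\delta_n)/n)\le2\delta_n<\Psi(1)$, so $N(2\delta_n)<n$. Since $h(\delta_n)\le4h(2\delta_n)$, the last assertion follows. ∎

## 5. OPTIMALITY OF THE RATES

Let $\Omega_0=\{-1,1\}^{\mathbb N}$, with its uniform law. For $L=2^k$, let $\mathcal W_L$ be the set of the $L-1$ nonconstant Walsh functions of the first $k$ coordinates. They are centered and orthonormal.

### Proof of Theorem 3

**The sequence.** Write $l(s)=\beta^{-1}(s)$, a positive integer for $0<s<1$. Consider a Poisson process of points $(i,s,y)\in\mathbb Z\times(0,1)\times\Omega_0$. Its intensity is the product of the counting measure, of $ds/(2l(s))$ and of the uniform law.

The point $(i,s,y)$ *covers* the times $i,\dots,i+l(s)-1$. The marks $s$ of the points covering a given time form a Poisson process of intensity $ds/2$. At time $k$ we *read* the covering point with the smallest mark, and set $\xi_k=(s,y)$. If no point covers $k$, we set $\xi_k=\partial$, an extra state where all our functions vanish. The sequence is strictly stationary.

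Resampling the points with $i\le0$ gives a copy of the sequence that is independent of $(\xi_k)_{k\le0}$. The two sequences agree from time $n$ on, unless an old or a new point with $i\le0$ covers $n$. Such a point has $l(s)>n$, that is, $s<\beta_n$. This event has probability at most $\beta_n$, so the mixing coefficients are at most $\beta_n$.

**The class.** Put
$$F_t(s,y)=Q(s)1_{s<t},\qquad f_{t,w}(s,y)=F_t(s,y)\,w(y).$$
The mark of $\xi_0$ is less than $u$ with probability at most $u/2$. Hence $F=F_1$ satisfies $Q_F\le Q$, and $\|F_t\|_{2,\beta}\le R(t)$.

Let $c_2=(1-2^{-d_0})/2$ and $c_1=\sqrt{c_2/32}$. For $j\ge j_0$, with $j_0$ large, choose $t_j$ with $R(t_j)=c_12^{-j}$. Let $N_j$ be the largest power of $2$ not exceeding $c_2N(2^{-j})$. Define
$$\mathcal F=\{f_{t_j,w}:j\ge j_0,\ w\in\mathcal W_{N_j}\}.$$

Suppose $2^{-J-1}\le\delta<2^{-J}$ with $J\ge j_0$. The functions with $j>J$ lie in the bracket $[-F_{t_{J+1}},F_{t_{J+1}}]$, whose size is at most $\delta$. By the growth assumption, there are at most $c_2\sum_{j_0\le j\le J}N(2^{-j})\le N(\delta)/2$ other functions. For $\delta\ge2^{-j_0}$ one bracket suffices. The pair thus has the required profile.

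**The covariance.** Given the positions and marks of the points, their labels $y$ are independent and uniform. Hence $\mathbb E f_{t,w}(\xi_0)f_{t,w'}(\xi_k)$ vanishes unless $w=w'$, and then only the event that times $0$ and $k$ read the same point contributes. By stationarity and the Mecke formula,
$$\Gamma(f_{t,w},f_{t,w'})=\sigma_t^21_{w=w'},\qquad\sigma_t^2=\int_0^tQ(s)^2\,\mathbb E\nu(s)^2\,\frac{ds}{2l(s)} .$$
Here $\nu(s)$ is the number of times at which an added point $(0,s,y)$ is read. Since $\mathbb E\nu(s)=l(s)e^{-s/2}$, Jensen's inequality gives
$$\sigma_t^2\ge R(t)^2/(2e).\tag{5.1}$$

**The sample sees few labels.** For large $n$, choose $j$ with $2^{-j}<\delta_n\le2^{1-j}$. Write $t=t_j$, $L=N_j$ and $x=L/(16n)$; note that $L\to\infty$ with $n$. We have $x\ge c_1^2N(2^{-j})/n$. By (2.2) and (2.1),
$$\Psi(x)\ge c_1\Psi(N(2^{-j})/n)>c_12^{-j}=R(t).$$
Hence $t<t(x)$, which implies $t<x\,l(t)$. The expected number of points with $s<t$ that cover some time in $[1,n]$ is at most
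$$\int_0^t\frac{n+l(s)}{2l(s)}\,ds\le\frac{nx+1}2\le\frac L{16}.$$
With probability at least $7/8$, there are at most $L/2$ such points.

Identify each label with its first $\log_2L$ coordinates. For $w\in\mathcal W_L$ we can write $Z_n(f_{t,w})=\sum_yw(y)m_y$, where $m_y=0$ unless one of these points has label $y$. So, with probability at least $7/8$, at least $L/2$ of the $m_y$ vanish.

**Conclusion.** The variables $Z(f_{t,w})$, $w\in\mathcal W_L$, are independent and $\mathcal N(0,\sigma_t^2)$. Add an independent variable with this law for the constant Walsh function, and invert the Walsh transform. We get $Z(f_{t,w})=\sum_yw(y)g_y$, where the $g_y$ are independent and $\mathcal N(0,\sigma_t^2/L)$. Parseval's identity gives
$$\sum_{w\in\mathcal W_L}\big(Z(f_{t,w})-Z_n(f_{t,w})\big)^2=L\min_{a\in\mathbb R}\sum_y(g_y-m_y-a)^2 .$$

By the Glivenko–Cantelli theorem, with probability tending to one, no interval of length $\sigma_t/(2\sqrt L)$ contains more than $L/4$ of the $g_y$. Suppose that this event and the preceding one both occur. Then, for every $a$, at least $L/4$ labels satisfy $m_y=0$ and $|g_y-a|\ge\sigma_t/(4\sqrt L)$. The right side above is thus at least $L\sigma_t^2/64$, and
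$$\|Z_n-Z\|_{\mathcal F}\ge\sigma_t/8 .$$
By (5.1), $\sigma_t\ge c_1\delta_n/(2\sqrt{2e})$. This proves the theorem. ∎

### The lower bound in application 3

Let the $\xi_i$ be independent and uniform on $\Omega_0$, and let
$$\mathcal F=\{a_jw:j\ge1,\ w\in\mathcal W_{2^j}\},\qquad a_j=j^{-1/(2\zeta)}.$$
All but at most $2^{J+1}$ of these functions lie between $-a_J$ and $a_J$. The class is therefore bounded, with $H(\delta)=O(\delta^{-2\zeta})$.

Take $j=\lceil2\log_2n\rceil$ and $L=2^j\ge n^2$. The vector $(Z_n(a_jw))_{w\in\mathcal W_L}$ takes at most $L^n\le\exp(\sqrt L\log L)$ values. The corresponding Gaussian vector has $L-1$ independent $\mathcal N(0,a_j^2)$ coordinates. For large $L$, it lies within uniform distance $a_j\sqrt{(\log L)/2}$ of any given point with probability at most
$$(1-L^{-1/3})^{L-1}\le\exp(-L^{2/3}/2).$$
A union bound shows that, under every coupling and with probability tending to one, the error exceeds
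$$a_j\sqrt{(\log L)/2}\asymp(\log n)^{-(1-\zeta)/(2\zeta)}.\qquad∎$$

## 6. APPENDIX

### A. Proof of Lemma 2

By scaling, assume $\tau=1$. Put $\Sigma=\sum_j\mathbb EU_jU_j^{\mathsf T}$ and $\Lambda=e+v$. Let $G\sim\mathcal N(0,\Sigma)$ be independent of the pairs. The covariance of $\sum(V_j+U_j)$ is that of $\sum V_j$ plus $\Sigma$. It is therefore enough to prove
$$W\Big(\sum(V_j+U_j),\ \sum V_j+G\Big)\le Cp\log^2\Lambda .$$
By Kantorovich duality and mollification, we test against a smooth function $\phi$ with bounded derivatives such that $|\langle\nabla\phi,x\rangle|\le\|x\|$ for all $x$.

**Interpolation.** Let $\eta$ be a standard Gaussian vector independent of the pairs. For $0\le t\le1$, put
$$Y_t=\sum_j(V_j+tU_j),\qquad\Sigma_t=(1-t^2)\Sigma+pI,\qquad\psi_t(x)=\mathbb E\phi(x+\Sigma_t^{1/2}\eta),$$
and $\Xi(t)=\mathbb E\psi_t(Y_t)$. Since $\mathbb E\|\sqrt p\,\eta\|\le\sqrt2\,p$, it suffices to bound $|\Xi(1)-\Xi(0)|$.

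The martingale condition gives $\mathbb E\langle U_j,\nabla\psi_t(Y_t-tU_j)\rangle=0$. Differentiating $\Xi$ and using Taylor's formula, we find $\Xi'(t)=t\int_0^1I(s,t)\,ds$, where
$$I(s,t)=\sum_j\mathbb E\,\nabla^2\psi_t(Y_t-stU_j)[U_j,U_j]-\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2\psi_t(Y_t)\big).$$
Fix $s$ and $t$, and put $\alpha=\min(\Lambda,(1-t^2)^{-1})\ge1$, so that $\Sigma\preceq\alpha\Sigma_t$. We shall prove
$$|I(s,t)|\le Cp\,\alpha\log\Lambda.\tag{6.1}$$
This is enough, because $\int_0^1t\min(\Lambda,(1-t^2)^{-1})\,dt\le\log\Lambda$.

**Spectral decomposition.** The eigenvalues of $\Sigma_t$ lie in $[p,p\Lambda]$. Put $\sigma_k=2^k\sqrt p$, and let $\Pi_k$ be the spectral projection of $\Sigma_t$ for $[\sigma_k^2,4\sigma_k^2)$. At most $2\log\Lambda$ of these projections are nonzero. With $\Pi_k'=\Pi_k+2\sum_{l>k}\Pi_l$, every symmetric bilinear form $\mathcal B$ satisfies
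$$\mathcal B[U,U]=\sum_k\mathcal B[\Pi_kU,\Pi_k'U].$$
This splits $I(s,t)$ into terms $I_k$. Fix $k$, and define
$$a_j=\Pi_kU_j,\qquad b_j=\Sigma_t^{-1/2}\Pi_k'U_j,\qquad z_j=-st\,\Sigma_t^{-1/2}U_j .$$
For $u\in\mathcal U$,
$$|a_j|\le1,\quad|b_j|\le\frac2{\sigma_k},\quad|z_j|\le\frac1{\sqrt p},\quad\sum_j\mathbb E\langle u,a_j\rangle^2\le4\alpha\sigma_k^2,\quad\sum_j\mathbb Ez_jz_j^{\mathsf T}\preceq\alpha I.\tag{6.2}$$

Let $\mathcal K(b,z)=\langle b,\eta-z\rangle\exp(\langle z,\eta\rangle-|z|^2/2)$. Differentiating the formula for a translation of the Gaussian law gives
$$\nabla^2\psi_t(x+\Sigma_t^{1/2}z)[a,\Sigma_t^{1/2}b]=\mathbb E\big[\langle\nabla\phi(x+\Sigma_t^{1/2}\eta),a\rangle\,\mathcal K(b,z)\big].$$
Write $\mathbb E'$ for expectation over the $U_j$ with $\eta$ fixed, and $\mathcal K_j=\mathcal K(b_j,z_j)$. Then $I_k=\mathbb E\langle\nabla\phi(Y_t+\Sigma_t^{1/2}\eta),\mathcal V+\mathcal V'\rangle$, where
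$$\mathcal V=\sum_j\big(a_j\mathcal K_j-\mathbb E'a_j\mathcal K_j\big),\qquad\mathcal V'=\sum_j\mathbb E'\big[a_j(\mathcal K_j-\langle b_j,\eta\rangle)\big].$$
Since $|\mathcal U|^{1/p}\le e$,
$$|I_k|\le\mathbb E\|\mathcal V+\mathcal V'\|\le e\max_{u\in\mathcal U}\big(\|\langle u,\mathcal V\rangle\|_p+\|\langle u,\mathcal V'\rangle\|_p\big).$$

**Control of $\mathcal V$.** For $|z|\le p^{-1/2}$, the Cauchy–Schwarz inequality gives $\|\mathcal K(b,z)\|_p\le C\sqrt p\,|b|$. Apply symmetrization and Khintchine's inequality with $\eta$ fixed, and then Minkowski's inequality in $\eta$ with the $U_j$ fixed. This gives
$$\|\langle u,\mathcal V\rangle\|_p\le2\sqrt p\,\Big\|\sum_j\langle u,a_j\rangle^2\mathcal K_j^2\Big\|_{p/2}^{1/2}\le\frac{Cp}{\sigma_k}\Big\|\sum_j\langle u,a_j\rangle^2\Big\|_{p/2}^{1/2}.$$
A sum of independent $[0,1]$-valued variables with mean $\mu$ has $L^{p/2}$ norm at most $C(\mu+p)$. By (6.2), and since $p\le\sigma_k^2$, we obtain $\|\langle u,\mathcal V\rangle\|_p\le Cp\sqrt\alpha$.

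**Control of $\mathcal V'$.** Let $\mathbf H_m$ be the Hermite tensor of order $m$ in $\eta$. We have the expansion
$$\mathcal K(b,z)=\sum_{m\ge0}\frac1{m!}\langle b\otimes z^{\otimes m},\mathbf H_{m+1}\rangle,$$
whose first term is $\langle b,\eta\rangle$. Hence
$$\langle u,\mathcal V'\rangle=\sum_{m\ge1}\frac1{m!}\langle\mathbf T_m,\mathbf H_{m+1}\rangle,\qquad\mathbf T_m=\sum_j\mathbb E\big[\langle u,a_j\rangle\,b_j\otimes z_j^{\otimes m}\big].$$
For any random tensors $\omega_j$, the last bound of (6.2) implies, in Hilbert–Schmidt norm,
$$\Big|\sum_j\mathbb E\,\omega_j\otimes z_j\Big|^2\le\alpha\sum_j\mathbb E|\omega_j|^2 .$$
To see this, test against a matrix $A$ of Hilbert–Schmidt norm one, and use the Cauchy–Schwarz inequality together with $\sum_j\mathbb E|Az_j|^2\le\alpha$. The other bounds of (6.2) then give $|\mathbf T_m|\le4\alpha\,p^{-(m-1)/2}$.

Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that $\|\langle\mathbf T,\mathbf H_m\rangle\|_p\le p^{m/2}\sqrt{m!}\,|\mathbf T|$. Therefore
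$$\|\langle u,\mathcal V'\rangle\|_p\le4\alpha p\sum_{m\ge1}\frac{\sqrt{(m+1)!}}{m!}\le C\alpha p .$$
Thus $|I_k|\le Cp\alpha$, and summing over $k$ proves (6.1). ∎

### B. Proof of Lemma 3

This is a truncated form of Gordin's (1969) decomposition. With $\Theta_i=\mathbb E_iX_{(i,i+q)}$,
$$X_i-D_i=\Theta_{i-1}-\Theta_i+\mathbb E_{i-1}X_{i-1+q}.$$
The first two terms telescope, and $\|\langle u,\Theta_i\rangle\|_2\le2\theta M\sqrt q$ by (3.3). Put $y_i=\langle u,\mathbb E_iX_{i+q}\rangle$. For $l\ge0$,
$$|\mathbb E\,y_iy_{i+l}|=|\mathbb E\,y_i\langle u,X_{i+l+q}\rangle|\le2M^2\beta_{q+l}.$$
A sum of $|J|$ consecutive $y_i$ thus has second moment at most $4M^2|J|B_q$. ∎

## REFERENCES

- J. Beck, Lower bounds on the approximation of the multivariate empirical process, *Z. Wahrsch. Verw. Gebiete* 70 (1985).
- P. Berthet and D. M. Mason, Revisiting two strong approximation results of Dudley and Philipp, arXiv:math/0612701 (2006).
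- T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, *Probab. Theory Related Fields* 178 (2020).
- M. D. Cattaneo, R. P. Masini and W. G. Underwood, Yurinskii's coupling for martingales, arXiv:2210.00362 (2022); Higher-order Yurinskii coupling, arXiv:2611.41795 (2026).
- J. Dedecker, F. Merlevède and E. Rio, Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$, *Electron. J. Probab.* 19 (2014).
- P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.* 30 (1994).
- [DMR] P. Doukhan, P. Massart and E. Rio, Invariance principles for absolutely regular empirical processes, *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995), 393–427.
- R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, *J. Funct. Anal.* 1 (1967).
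- R. M. Dudley and W. Philipp, Invariance principles for sums of Banach space valued random elements and empirical processes, *Z. Wahrsch. Verw. Gebiete* 62 (1983).
- R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, *Ann. Probab.* 48 (2020).
- X. Fang and Y. Koike, From $p$-Wasserstein bounds to moderate deviations, *Electron. J. Probab.* 28 (2023).
- M. I. Gordin, The central limit theorem for stationary processes, *Soviet Math. Dokl.* 10 (1969).
- S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
- O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.
- J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrsch. Verw. Gebiete* 32 (1975).
- P. Massart, Strong approximation for multivariate empirical and related processes, via KMT constructions, *Ann. Probab.* 17 (1989).
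- F. Merlevède, M. Peligrad and E. Rio, Bernstein inequality and moderate deviations under strong mixing conditions, in *High Dimensional Probability V*, IMS, 2009.
- M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.* 15 (1987).
- D. Pouzo, Maximal inequalities for empirical processes under general mixing conditions with an application to strong approximations, arXiv:2402.11394 (2024).
- E. Rio, Local invariance principles and their application to density estimation, *Probab. Theory Related Fields* 98 (1994).
- E. Rio, Processus empiriques absolument réguliers et entropie universelle, *Probab. Theory Related Fields* 111 (1998).
- E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.
- Y. Ruan, Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions, arXiv:2611.33258 (2026).
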